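\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\spn}{spn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Eigenvalue perturbations, free cumulants and spreads]{Sharp Bounds of All Orders on Eigenvalue Perturbations, Free Cumulants and Spreads of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H$ and $A$ be Hermitian matrices, and let the $d$ largest eigenvalues of $H$ be separated from the others by a gap $\delta$. We prove that, for $|t|\spd(A)\le\delta$, the change in the sum of the $d$ largest eigenvalues of $H+tA$ is a positive mixture, independent of $t$, of the changes in $2\times2$ problems with the same gap and spread. This gives the best possible bound for every Rayleigh--Schr\"odinger coefficient of the sum, and for every free cumulant of a distribution on a finite interval. We deduce bounds for eigenvalues, for the spread of a Hermitian matrix and for the span of a polynomial with real roots.
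\end{abstract}

\thanks{AMS classification 15A42, 47A55, 46L54, 60E15, 12D10}
\keywords{Spread, Eigenvalues, Perturbation series, Free cumulants, Central moments, Span}
\maketitle

\section{Introduction}

Sharma et al.\ \cite{S1,S2} compare the central moments $\mu_k$ of a random variable in $[m,M]$ with the range $r=M-m$. Their results, together with Popoviciu's inequality \cite{Pop}, include
\begin{equation}\label{old}
\mu_2\le\frac{r^2}{4},\qquad |\mu_3|\le\frac{r^3}{6\sqrt3},\qquad \mu_4\le\frac{r^4}{12},\qquad \mu_4+3\mu_2^2\le\frac{r^4}{4}.
\end{equation}
From these they obtain lower bounds for the spread $\spd(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$ of a matrix \cite{Mir} and for the span of a polynomial \cite{Rob}. In each case equality occurs for a two-point distribution. We prove an identity that explains this and yields sharp inequalities of every order. It holds for the perturbation coefficients of eigenvalues, of which $\mu_2$ and $\mu_3$ are special cases.

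Let $H$ and $A$ be Hermitian $n\times n$ matrices, and arrange eigenvalues in decreasing order. Our standing assumptions are
\begin{equation}\label{hyp}
\begin{gathered}
1\le d<n,\qquad \lambda_d(H)-\lambda_{d+1}(H)\ge\delta>0,\\
mI\le A\le MI,\qquad r=M-m>0.
\end{gathered}
\end{equation}
For small real $t$ we have the Rayleigh--Schr\"odinger series
\begin{equation}\label{RS}
S(t)=\sum_{j=1}^d\lambda_j(H+tA)=S(0)+\sum_{k\ge1}E_kt^k .
\end{equation}
Up to a change of sign, the case $d=1$ is the perturbation series of a ground state energy. If $H$ is a projection of rank one, the $E_k$ are the free cumulants $\kappa_k$ \cite{Voi,NS} of a distribution on the spectrum of $A$, and
\begin{equation}\label{low}
\kappa_2=\mu_2,\qquad \kappa_3=\mu_3,\qquad \kappa_4=\mu_4-2\mu_2^2 .
\end{equation}

The classical estimates for \eqref{RS} are in Kato \cite[Chapter II, \S3]{Kato}. For $d=1$ the series converges when $|t|r<\delta$, this radius is best possible, and Cauchy's inequality gives
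\begin{equation}\label{kato}
|E_k|\le\frac12\,\frac{r^k}{\delta^{k-1}},\qquad k\ge2 .
\end{equation}
For exponential bounds on free cumulants see \cite{Kar,NS}. To our knowledge, the best constant for general $k$ has not been determined in either problem. We show that under \eqref{hyp}
\begin{equation}\label{new}
|E_k|\le d\,c_k\,\frac{r^k}{\delta^{k-1}},\qquad
c_k=\max_{-1\le x\le1}\frac{(1-x^2)|P_{k-1}'(x)|}{2k(k-1)},\qquad k\ge2,
\end{equation}
where $P_l$ is the Legendre polynomial, and that equality can occur for every $k$ and $d$. The constants $c_2=\frac14$ and $c_3=\frac1{6\sqrt3}$ are those of \eqref{old}, and $c_k\sim(2\pi)^{-1/2}k^{-3/2}$.

The results closest to ours in method are Stahl's theorem \cite{Sta} that $\tr e^{H-tA}$ is the Laplace transform of a positive measure, and Hein\"avaara's theorem \cite{Hei} that expresses traces of functions of a Hermitian pencil through a positive measure on scalar pencils. We take from these works the idea of obtaining positivity from the non-real points of the spectral curve; the sum of the absolute values of the imaginary parts of eigenvalues, which we use below, appears as a density in \cite{Hei}. Those theorems do not involve a spectral gap. Our measure is on $2\times2$ pencils that retain both the gap and the spread, and this is what makes the resulting bounds sharp.

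We begin with a positivity property of a Legendre series (Lemma \ref{key}), which gives an integral representation of the trace of the positive part of a pencil (Theorem \ref{rel}). Our main result writes $S(t)-S(0)$, for $|t|r\le\delta$, as a mixture of largest eigenvalues of $2\times2$ matrices (Theorem \ref{main}), and it extends to operators (Corollary \ref{op}). The inequality \eqref{new} follows (Theorem \ref{coef}). It can fail for a single eigenvalue in the interior of the spectrum (Example \ref{lim}). The free cumulants of any distribution on $[m,M]$ are shown to be a mixture of those of two-point distributions (Theorem \ref{free}). We then obtain convergent upper and lower bounds for $S(t)$ from finitely many $E_k$ (Theorem \ref{quad}) and lower bounds for the spread (Theorem \ref{spread}, Corollary \ref{block}). Polynomials with real roots are treated last (Theorems \ref{root}--\ref{span}).

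\section{Main Results}

For $-1\le x\le1$ and $|w|\le1$, let
\[
Q_x(w)=\sqrt{1-2xw+w^2},\qquad Q_x(0)=1 .
\]
Thus $Q_{\pm1}(w)=1\mp w$. We need the standard facts \cite{Sze} that $|P_l|\le1$ and $|P_l'|\le P_l'(1)=\frac{l(l+1)}2$ on $[-1,1]$, and that for $|w|<1$
\begin{equation}\label{gen}
\frac1{Q_x(w)}=\sum_{l\ge0}P_l(x)w^l,\qquad
\frac{1-w^2}{Q_x(w)^3}=\sum_{l\ge0}(2l+1)P_l(x)w^l .
\end{equation}
For $x=\cos\theta$ we also have $\sum_{k\ge1}kw^k\sin k\theta=w(1-w^2)Q_x(w)^{-4}\sin\theta$. Multiplying this by the first series in \eqref{gen}, and comparing with the $x$-derivative of the second, we get
\begin{equation}\label{conv}
\sum_{k=1}^{l}k\sin(k\theta)\,P_{l-k}(x)=\frac{\sin\theta}{3}\,(2l+1)P_l'(x).
\end{equation}

Let $H$ and $B$ be Hermitian matrices with $H^2-B^2$ positive definite. Then $H$ is invertible, and there is a $\rho>1$ with $\rho\|BH^{-1}\|<1$. For complex $|w|<\rho$ and real $y$ we have $\|wB(H-iyI)^{-1}\|<1$, so $H+wB$ has no eigenvalue on the imaginary axis. The sum of its eigenvalues with positive real part,
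\[
\Lambda(w)=\sum_{k\ge0}\Lambda_kw^k,
\]
is therefore analytic for $|w|<\rho$, and the $\Lambda_k$ are real. For real $w$ it equals $\tr(H+wB)_+$, the trace of the positive part. Put
\begin{equation}\label{f}
f(x)=\sum_{l\ge0}\Big(l+\frac12\Big)\Lambda_{l+1}P_l(x).
\end{equation}
Since the $\Lambda_k$ decay geometrically, this series and its derivative converge uniformly on $[-1,1]$.

\begin{lemma}\label{key}
If $H$ and $B$ are Hermitian and $H^2-B^2$ is positive definite, then $f'\ge0$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Fix $x=\cos\theta$ with $0<\theta<\pi$. For complex $w$ let $z_1(w),\dots,z_n(w)$ be the eigenvalues of $H+wB$. For $|w|<\rho$ let $\varepsilon_j$ be the sign of $\re z_j$, and put
\[
F(w)=\sum_{j=1}^n\varepsilon_jz_j(w)=2\Lambda(w)-\tr(H+wB).
\]
The Taylor coefficients $F_k$ of $F$ are real, and $F_k=2\Lambda_k$ for $k\ge2$. The function $N(w)=wQ_x(1/w)$ is analytic and has no zeros for $|w|>1$, and $N(w)^2=w^2-2xw+1$. On the region $\Omega=\{w:|w|>1,\ \im w>0\}$ define
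\[
V(w)=\sum_{j=1}^n\Big|\im\frac{z_j(w)}{N(w)}\Big| .
\]
Outside a finite set the $z_j$ can be chosen locally analytic, so $V$ is subharmonic there. Being continuous, it is subharmonic in all of $\Omega$. As $w$ tends to $\infty$ or to a real boundary point of $\Omega$, including $\pm1$, the matrix $(H+wB)/N(w)$ tends to a Hermitian matrix. Hence $V(w)\to0$ at these points.

We next compute $V$ near the rest of the boundary. Let $w_0=e^{i\alpha}$, $0<\alpha<\pi$; the value $\alpha=\theta$ is allowed. We have
\[
w_0^{-1}(H+w_0B)^2=e^{-i\alpha}H^2+e^{i\alpha}B^2+HB+BH .
\]
So, if $v$ is a unit eigenvector of $H+w_0B$ for $z_j$, then
\[
\im\big(z_j^2/w_0\big)=-\sin\alpha\,\langle(H^2-B^2)v,v\rangle<0 .
\]
Thus $z_j^2$ has its argument in $(\alpha-\pi,\alpha)$, and $\varepsilon_jz_j$ is its principal square root. It follows that all the numbers $\varepsilon_jz_j(w)/\sqrt w$ have arguments in $(-\frac\pi2,0)$ at $w=w_0$, and by continuity for $w$ near $w_0$. For $w\in\Omega$ the number $u=w+w^{-1}-2x$ lies in the upper half-plane. Also $N(w)=\sqrt w\sqrt u$ with principal roots, since both sides have the same square and are asymptotic to $w$ at infinity. Therefore $\varepsilon_jz_j/N$ has its argument in $(-\pi,0)$, and
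\begin{equation}\label{V}
V(w)=-\im\frac{F(w)}{N(w)}\qquad\text{for all }w\in\Omega\text{ near }w_0 .
\end{equation}

By \eqref{gen}, in the annulus $1<|w|<\rho$ we have $F/N=\sum_{k\in\mathbb Z}\gamma_kw^k$ with real coefficients, and
\begin{equation}\label{gamma}
\gamma_k=\sum_{l\ge k}F_{l+1}P_{l-k}(x),\qquad k\ge1 .
\end{equation}
The function
\[
\Gamma(w)=\sum_{k\ge1}\gamma_k(w^k+w^{-k})
\]
is analytic for $\rho^{-1}<|w|<\rho$ and is real on the unit circle. The Laurent series of $W=F/N-\Gamma$ has real coefficients and no positive powers. So $W$ extends analytically to $|w|>1$, and $\im W$ tends to $0$ at $\infty$ and at real points with $|w|>1$. It also tends to $0$ at $\pm1$, where $F/N$ and $\Gamma$ have real limits. By \eqref{V},
\begin{equation}\label{VW}
V+\im W=-\im\Gamma
\end{equation}
in $\Omega$ near every point of the open upper unit semicircle. Hence the subharmonic function $V+\im W$ tends to $0$ at every boundary point of $\Omega$ and at $\infty$. By the maximum principle, $V+\im W\le0$ in $\Omega$.

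Now \eqref{VW} shows that for $s>1$ close to $1$,
\[
0\le\im\Gamma(se^{i\theta})=\sum_{k\ge1}\gamma_k(s^k-s^{-k})\sin k\theta .
\]
Divide by $2(s-1)$ and let $s\to1$. Using \eqref{gamma} and \eqref{conv} in the resulting absolutely convergent series, we obtain
\[
0\le\sum_{k\ge1}k\gamma_k\sin k\theta
=\frac{\sin\theta}3\sum_{l\ge1}(2l+1)F_{l+1}P_l'(x)=\frac43\,f'(x)\sin\theta .
\]
So $f'\ge0$ on $(-1,1)$, and by continuity on $[-1,1]$.
\end{proof}

The orthogonality of the Legendre polynomials gives, for $|w|<1$,
\[
\Lambda(w)-\Lambda(0)=\int_{-1}^1\frac{wf(x)}{Q_x(w)}\,dx=-\int_{-1}^1f(x)\,\frac{\partial Q_x(w)}{\partial x}\,dx .
\]
We integrate by parts and use $Q_1+Q_{-1}=2$. For every real $a$ and all $|w|\le1$ this yields
\begin{equation}\label{rep}
\Lambda(w)-\Lambda(0)+a=\int Q_x(w)\,d\nu_a(x),
\end{equation}
where the signed measure $\nu_a$ has density $f'$ on $(-1,1)$, mass $\frac a2-f(1)$ at $1$ and mass $\frac a2+f(-1)$ at $-1$. Its total mass is $a$.

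By Lemma \ref{key}, only the two point masses can be negative. Replacing $B$ by $-B$ changes $f(x)$ to $-f(-x)$ and so interchanges them. Under hypotheses unaffected by this replacement it is enough to examine the mass at $1$. Let $v_1,v_2,\dots$ be an orthonormal basis of the positive spectral subspace of $H+B$. Then $\Lambda(1)=\sum_j\langle(H+B)v_j,v_j\rangle$, and the first order perturbation formula gives $\Lambda'(1)=\sum_j\langle Bv_j,v_j\rangle$. By \eqref{f}, $2f(1)=2\Lambda'(1)-\Lambda(1)+\Lambda(0)$. Hence
\begin{equation}\label{atom}
2\nu_a(\{1\})=a-\Lambda(0)+\sum_j\langle(H-B)v_j,v_j\rangle .
\end{equation}
We shall also use the fact that, for any Hermitian $H$ and $B$,
\begin{equation}\label{eig}
(H+B)v=\lambda v\quad\text{implies}\quad\lambda\langle(H-B)v,v\rangle=\|Hv\|^2-\|Bv\|^2 .
\end{equation}
Indeed, both sides equal $\re\langle(H-B)v,(H+B)v\rangle$.

\begin{theorem}\label{rel}
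Let $H$ and $B$ be Hermitian matrices with $B^2\le H^2$. Then there is a finite positive measure $\nu$ on $[-1,1]$ such that
\[
\tr(H+wB)_+=\int\sqrt{1-2xw+w^2}\,d\nu(x),\qquad -1\le w\le1 .
\]
\end{theorem}

\begin{proof}
Suppose first that $H^2-B^2$ is positive definite. Take $a=\Lambda(0)$ in \eqref{rep}, and take the $v_j$ to be eigenvectors of $H+B$. By \eqref{atom} and \eqref{eig}, $\nu_a(\{1\})\ge0$, so $\nu_a$ is positive.

In general $B$ vanishes on the kernel of $H$, and we may assume that $H$ is invertible. For $0<s<1$ the first case applies to $H$ and $sB$, and gives a measure of mass $\tr H_+$. Any weak limit point of these measures as $s\to1$ has the required property.
\end{proof}

For example, let $T$ be any $n\times n$ matrix with $\|T\|\le1$, and take $H=\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0&T\\ T^*&0\end{smallmatrix}\right]$. Then, for $-1\le w\le1$, the trace norm of $I+wT$ is the integral of $|1+w\zeta|$ against a fixed positive measure of mass $n$ on the circle $|\zeta|=1$.

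We now return to \eqref{hyp}. The $2\times2$ matrices
\[
H_*=\begin{bmatrix}0&0\\0&-\delta\end{bmatrix},\qquad
A_x=\frac{m+M}2\,I+\frac r2\begin{bmatrix}-x&\sqrt{1-x^2}\\ \sqrt{1-x^2}&x\end{bmatrix}
\]
satisfy \eqref{hyp} with $d=1$, and $A_x$ has eigenvalues $m$ and $M$. The largest eigenvalue of $H_*+tA_x$ is
\begin{equation}\label{ex}
e_x(t)=\frac{m+M}2\,t+\frac12\Big(\sqrt{\delta^2-2x\delta rt+r^2t^2}-\delta\Big).
\end{equation}

\begin{theorem}\label{main}
Let $H$ and $A$ be Hermitian matrices satisfying \eqref{hyp}. Then there is a unique positive measure $\nu$ on $[-1,1]$ of total mass $d$ such that
\begin{equation}\label{mix}
\sum_{j=1}^d\big(\lambda_j(H+tA)-\lambda_j(H)\big)=\int e_x(t)\,d\nu(x),\qquad -\frac\delta r\le t\le\frac\delta r .
\end{equation}
\end{theorem}

\begin{proof}
Adding multiples of $I$ to $H$ and $A$ and rescaling, we may assume that $\delta=2$, $m=-1$, $M=1$, $\lambda_d(H)\ge1$ and $\lambda_{d+1}(H)\le-1$. Then $e_x=Q_x-1$. We write $B$ for $A$. By taking a weak limit as above, we may also assume that $\|B\|<1$. Then $H^2-B^2$ is positive definite, $H+tB$ has exactly $d$ positive eigenvalues for $-1\le t\le1$, and $S=\Lambda$ there. So \eqref{mix} is \eqref{rep} with $a=d$. We have to show that $\nu_d(\{1\})\ge0$, and we use principal vectors, as in \cite{DK}.

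Let $L_0$ and $L_1$ be the positive spectral subspaces of $H$ and $H+B$. The singular value decomposition gives orthonormal bases $u_1,\dots,u_d$ of $L_0$ and $v_1,\dots,v_d$ of $L_1$ with $\langle u_i,v_j\rangle=0$ for $i\ne j$ and $\langle u_j,v_j\rangle=\sigma_j\in[0,1]$. Since $\sum_j\langle Hu_j,u_j\rangle=\Lambda(0)$, it is enough by \eqref{atom} to prove that
\begin{equation}\label{pair}
\langle(H-B)v_j,v_j\rangle\ge\langle Hu_j,u_j\rangle-1,\qquad j=1,\dots,d .
\end{equation}
We drop the index $j$. If $\sigma=1$, then $u=v$ and \eqref{pair} is clear. Otherwise let $H'$ and $B'$ be the compressions of $H$ and $B$ to the plane spanned by $u$ and $v$.

The vector $v-\sigma u$ is orthogonal to $L_0$. So the orthogonal basis $u,\ v-\sigma u$ diagonalizes $H'$, with eigenvalues $h=\langle Hu,u\rangle\ge1$ and $h'\le-1$. Similarly $u-\sigma v$ is orthogonal to $L_1$. So the basis $v,\ u-\sigma v$ diagonalizes $H'+B'$, with a positive eigenvalue at $v$ and a negative one at $u-\sigma v$.

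Put $H''=H'-(h-1)I$. Its eigenvalues are $1$ and $h'-h+1\le-1$, so $\|H''v\|\ge1>\|B'v\|$. The vector $v$ belongs to the larger eigenvalue of $H''+B'$, and this eigenvalue is at least $\langle(H''+B')u,u\rangle=1+\langle Bu,u\rangle>0$. By \eqref{eig}, $\langle(H''-B')v,v\rangle\ge0$, which is \eqref{pair}.

Finally, by \eqref{gen} and $\partial Q_x/\partial x=-w/Q_x$, the coefficient of $w^k$ in $Q_x(w)$ is a polynomial in $x$ of degree exactly $k$. So \eqref{mix} and the total mass determine all moments of $\nu$, and hence $\nu$.
\end{proof}

\begin{corollary}\label{op}
Let $H$ be a self-adjoint operator on an infinite dimensional Hilbert space whose spectrum consists of eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, counted with multiplicity, and a subset of $(-\infty,\lambda_d-\delta]$, where $\delta>0$. Let $A$ be bounded and self-adjoint, with $mI\le A\le MI$ and $m<M$. Then \eqref{mix} holds for $|t|r<\delta$, with a positive measure $\nu$ of mass $d$.
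\end{corollary}

\begin{proof}
By the min-max principle, for these $t$ the top of the spectrum of $H+tA$ consists of $d$ isolated eigenvalues, which are continuous in $t$. Let $t_0=0,t_1,t_2,\dots$ be dense in the interval. Given $p$, compress $H$ and $A$ to a subspace of the domain of $H$, of finite dimension greater than $d$, that contains the top $d$ eigenvectors of $H+t_iA$ for all $i\le p$. The compressions satisfy \eqref{hyp} and have the same values $S(t_i)$, $i\le p$. Apply Theorem \ref{main} and take a weak limit point as $p\to\infty$.
\end{proof}

Write $Q_x(w)=1-xw+\sum_{k\ge2}q_k(x)w^k$. Then $q_k'=-P_{k-1}$ and $q_k(\pm1)=0$, so Legendre's differential equation and Theorem \ref{main} give
\begin{equation}\label{Ek}
q_k(x)=\frac{(1-x^2)P_{k-1}'(x)}{k(k-1)},\qquad
E_k=\frac{r^k}{2\delta^{k-1}}\int q_k\,d\nu,\qquad k\ge2 .
\end{equation}
In particular,
\begin{equation}\label{q}
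q_2=\frac{1-x^2}2,\qquad q_3=xq_2,\qquad q_4=\frac{5x^2-1}4\,q_2 .
\end{equation}

\begin{theorem}\label{coef}
Under the conditions \eqref{hyp}, for every $k\ge2$ we have
\begin{equation}\label{two}
|E_k|\le d\,c_k\,\frac{r^k}{\delta^{k-1}}\qquad\text{and}\qquad|E_k|\le E_2\Big(\frac r\delta\Big)^{k-2}.
\end{equation}
Neither constant can be decreased, for any $k$ and $d$. Further, $c_k=\frac12|q_k(\xi_k)|$, where $\xi_k$ is the smallest nonnegative zero of $P_{k-1}$, and
\begin{equation}\label{cat}
c_{2j}=\frac1{4^jj}\binom{2j-2}{j-1},\qquad c_k\sim\frac1{\sqrt{2\pi}\,k^{3/2}}\quad(k\to\infty).
\end{equation}
\end{theorem}

\begin{proof}
The inequalities follow from \eqref{Ek}, because $|q_k|\le2c_k$ and $|q_k|\le q_2$. For the direct sum of $d$ copies of the pair $H_*,A_x$, the measure $\nu$ is concentrated at $x$. This gives equality in the first inequality when $x$ maximizes $|q_k|$. The two sides of the second have ratio tending to $1$ as $x\to1$.

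To locate the maximum we use Sonin's method \cite[\S7.3]{Sze}. Put
\[
Y(x)=q_k(x)^2+\frac{(1-x^2)q_k'(x)^2}{k(k-1)} .
\]
Since $(1-x^2)q_k''+k(k-1)q_k=0$, we have
\[
Y'=-\frac{2x\,q_k'^{\,2}}{k(k-1)},\qquad\Big(\frac Y{1-x^2}\Big)'=\frac{2x\,q_k^2}{(1-x^2)^2}.
\]
Thus the even function $Y$ is strictly decreasing on $[0,1]$, and $(1-x^2)Y(0)\le Y(x)\le Y(0)$. At the critical points of $q_k$ we have $Y=q_k^2$, so $|q_k|$ is largest exactly at $\pm\xi_k$. For $k=2j$ we have $\xi_k=0$ and $q_k(0)=\binom{1/2}{j}$, which gives $c_{2j}$. For odd $k$, $\sqrt{Y(0)}=|P_{k-1}(0)|/\sqrt{k(k-1)}$. In both cases Stirling's formula gives $\sqrt{Y(0)}\sim\sqrt{2/\pi}\,k^{-3/2}$. As $\xi_k\to0$, this proves \eqref{cat}.
\end{proof}

Since $\sum c_k<\infty$, the series \eqref{RS} converges absolutely even for $|t|r=\delta$, which does not follow from \eqref{kato}. Sharp one-sided bounds can also be read from \eqref{Ek}. For instance, \eqref{q} gives
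\[
-\frac{d\,r^4}{16\,\delta^3}\le E_4\le\frac{d\,r^4}{20\,\delta^3}.
\]
Changing the signs of $H$ and $A$ gives the corresponding results for the sum of the $d$ smallest eigenvalues. The next example shows two directions in which they cannot be extended.

\begin{example}\label{lim}
Let $H=\diag(1,-1,-1)$, $A=\diag(0,1,-1)$, $d=1$ and $\delta=r=2$. Then $\lambda_1(H+tA)=1$ for $|t|\le2$, and $\nu$ has mass $\frac12$ at each of $\pm1$. The right side of \eqref{mix} is $\max(1,|t|)-1$. So the interval in Theorem \ref{main} cannot be enlarged. Next let
\[
H=\begin{bmatrix}0&0&0\\0&1&0\\0&0&-1\end{bmatrix},\qquad
A=\frac12\begin{bmatrix}0&\sqrt2&\sqrt2\\ \sqrt2&1&-1\\ \sqrt2&-1&1\end{bmatrix}.
\]
Here $\spd(A)=2$ and the middle eigenvalue of $H$ is at distance $1$ from the others. The middle eigenvalue of $H+tA$ is $t^3+O(t^4)$, while $2^3c_3<1$. So the constants $c_k$ do not apply to a single interior eigenvalue.
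\end{example}

Let $X$ be a random variable in $[m,M]$, and let $G(z)$ be the mean of $(z-X)^{-1}$. The free cumulants $\kappa_k(X)$ are defined by
\begin{equation}\label{defk}
G\Big(\frac1t+\sum_{k\ge1}\kappa_k(X)t^{k-1}\Big)=t
\end{equation}
for small $t\neq0$. Each $\kappa_k$ is a polynomial in the first $k$ moments \cite{NS}. Let $X_x$ take the values $m$ and $M$ with probabilities $\frac{1+x}2$ and $\frac{1-x}2$.

\begin{theorem}\label{free}
For every random variable $X$ in $[m,M]$, $m<M$, there is a unique probability measure $\nu$ on $[-1,1]$ such that
\begin{equation}\label{kmix}
\kappa_k(X)=\int\kappa_k(X_x)\,d\nu(x)\qquad\text{for all }k\ge1 .
\end{equation}
For $k\ge2$ we have
\begin{equation}\label{kb}
|\kappa_k(X)|\le c_k(M-m)^k\qquad\text{and}\qquad|\kappa_k(X)|\le\mu_2\,(M-m)^{k-2}.
\end{equation}
Equality holds in the first inequality if and only if $X$ has the distribution of $X_x$ with $x=\pm\xi_k$.
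\end{theorem}

\begin{proof}
Suppose that $X$ takes the values $x_1,\dots,x_n$, $n\ge2$, with probabilities $p_1,\dots,p_n$. Put $A=\diag(x_1,\dots,x_n)$, $u=(\sqrt{p_1},\dots,\sqrt{p_n})^T$, $H=uu^*$ and $d=\delta=1$. For small $t\ne0$ the largest eigenvalue $\lambda$ of $H+tA$ is close to $1$ and satisfies $\langle(\lambda I-tA)^{-1}u,u\rangle=1$, that is, $G(\lambda/t)=t$. By \eqref{defk}, $E_k=\kappa_k(X)$. In the same way, with $\delta=1$, the Taylor coefficients of $e_x$ are the $\kappa_k(X_x)$. So \eqref{kmix} follows from Theorem \ref{main}. For general $X$ we approximate by variables with finitely many values and take a weak limit point of the measures.

Uniqueness and \eqref{kb} follow as before. Equality in the first inequality forces $\nu$ to be concentrated at one of the points $\pm\xi_k$, since $q_k$ is odd for odd $k$. The free cumulants determine the moments, and hence the distribution.
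\end{proof}

By Jensen's inequality, every convex function of $(\kappa_1,\dots,\kappa_k)$ attains its maximum over the distributions on $[m,M]$ at some $X_x$. By \eqref{low}, the left sides in \eqref{old} are the convex functions $\kappa_2$, $|\kappa_3|$, $\kappa_4+2\kappa_2^2$ and $\kappa_4+5\kappa_2^2$. Theorem \ref{free} therefore contains all four inequalities.

\section{Bounds for eigenvalues and for the spread of a matrix}

Gauss quadrature is a standard way to bound quadratic forms in a function of a matrix \cite{Gol}. Theorem \ref{main} makes it available for eigenvalues. Given $d,\delta,m$ and $M$, the coefficients $E_1,\dots,E_{2j-1}$ determine the moments of $\nu$ up to order $2j-1$ through a triangular linear system.

We recall the following from \cite[Chapters II--IV]{KS}. These moments determine two positive measures on $[-1,1]$ that share them: the Gauss rule $\nu_j^G$, with at most $j$ nodes, and the Lobatto rule $\nu_j^L$, with at most $j-1$ nodes other than $\pm1$. If $\psi^{(2j)}\le0$ on $[-1,1]$, then among all positive measures with these moments the integral of $\psi$ is largest for $\nu_j^G$ and smallest for $\nu_j^L$.

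\begin{theorem}\label{quad}
Under the conditions \eqref{hyp}, for $j\ge1$ and real $t$ with $|t|r\le\delta$,
\begin{equation}\label{GL}
\int e_x(t)\,d\nu_j^L(x)\le S(t)-S(0)\le\int e_x(t)\,d\nu_j^G(x).
\end{equation}
As $j\to\infty$, both bounds converge monotonically to $S(t)-S(0)$.
\end{theorem}

\begin{proof}
Let $|t|r<\delta$. By \eqref{ex}, $x\mapsto e_x(t)$ is a constant plus the square root of a positive affine function. Its derivatives of even order $2j\ge2$ are therefore nonpositive, and \eqref{GL} follows from Theorem \ref{main}. The rules of index $j+1$ have the moments of $\nu$ up to order $2j-1$, so the same argument gives monotonicity. Both statements extend to $|t|r=\delta$ by continuity. By the Weierstrass approximation theorem, both sequences of rules converge weakly to $\nu$.
\end{proof}

\begin{example}
Let $A=\diag(-1,0,1)$ and let every entry of $H$ be $\frac13$, so that $d=\delta=1$ and $r=2$. We have $E_1=E_3=E_5=0$, $E_2=\frac23$ and $E_4=-\frac29$. The second and fourth moments of $\nu$ are $\frac13$ and $\frac{11}{45}$. At the end point $t=\frac12$, Theorem \ref{quad} places $\lambda_1(H+tA)$ in $[1.138,1.174]$ for $j=2$ and in $[1.149,1.166]$ for $j=3$. Its value is $1.154\ldots$.
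\end{example}

\begin{theorem}\label{spread}
Let $H$ and $A$ be Hermitian, let $\lambda_d(H)-\lambda_{d+1}(H)\ge\delta>0$, and suppose that $E_2\ne0$. Then
\begin{equation}\label{s1}
\spd(A)\ge\Big(\frac{\delta^{k-1}|E_k|}{d\,c_k}\Big)^{1/k},\qquad k\ge2,
\end{equation}
and
\begin{equation}\label{s2}
\spd(A)^2\ge\delta^2\,\frac{5E_3^2-4E_2E_4}{E_2^2}.
\end{equation}
\end{theorem}

\begin{proof}
Take $m$ and $M$ to be the extreme eigenvalues of $A$. Then \eqref{s1} restates \eqref{two}. Let $\tau$ be the probability measure proportional to $q_2\,d\nu$. By \eqref{Ek} and \eqref{q}, the right side of \eqref{s2} equals
\[
r^2\Big(1+5\Big(\int x\,d\tau\Big)^2-5\int x^2\,d\tau\Big).
\]
This is at most $r^2$ by the Cauchy--Schwarz inequality.
\end{proof}

The inequality \eqref{s2} involves neither $n$ nor $d$. It is an equality for the pair $H_*,A_x$ whenever $|x|<1$. When $H$ is a projection it gives an explicit bound in terms of the entries of $A$. We write $\|\cdot\|_2$ for the Frobenius norm.

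\begin{corollary}\label{block}
Let $A=\left[\begin{smallmatrix}A_{11}&C\\ C^*&A_{22}\end{smallmatrix}\right]$ be Hermitian with $C\ne0$, and put $D=CA_{22}-A_{11}C$. Then
\begin{equation}\label{s3}
\spd(A)^2\ge\frac{5(\tr DC^*)^2}{\|C\|_2^4}+\frac{4\big(\|CC^*\|_2^2-\|D\|_2^2\big)}{\|C\|_2^2}.
\end{equation}
\end{corollary}

\begin{proof}
Let $A_{11}$ have order $d$, and take $H=\diag(I_d,0)$ and $\delta=1$. For small $t$ the top spectral subspace of $H+tA$ is the column space of $\left[\begin{smallmatrix}I\\ Z\end{smallmatrix}\right]$, where $Z=\sum_{k\ge1}Z_kt^k$, and
\[
tC^*+tA_{22}Z=Z(I+tA_{11}+tCZ),\qquad S(t)=\tr(I+tA_{11}+tCZ).
\]
Hence $Z_1=C^*$, $Z_2=D^*$ and $Z_3=A_{22}D^*-D^*A_{11}-C^*CC^*$. So $E_2=\|C\|_2^2$, $E_3=\tr DC^*$ and $E_4=\|D\|_2^2-\|CC^*\|_2^2$. Substitute these in \eqref{s2}.
\end{proof}

\begin{example}
The matrix
\[
A=\begin{bmatrix}4&0&2&3\\0&5&0&1\\2&0&6&0\\3&1&0&7\end{bmatrix}
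\]
has spread about $7.95$. The best estimate found for it in \cite{S2}, from traces of powers, is $\spd(A)\ge6.3068$. The partition into $2\times2$ blocks gives $E_2=14$, $E_3=37$ and $E_4=-87$, so \eqref{s3} gives $\spd(A)\ge7.731$.
\end{example}

Let $\varphi$ be a positive unital linear functional on the $n\times n$ matrices. For Hermitian $A$, the numbers $\varphi(A^k)$ are the moments of a distribution on the spectrum of $A$. So \eqref{kb} continues the bounds for the spread in \cite{S1,S2} to every order, with the best constants. For instance, with $B=A-\varphi(A)I$, the case $k=6$ reads
\[
\spd(A)^6\ge32\,\big|\varphi(B^6)-6\varphi(B^2)\varphi(B^4)-3\varphi(B^3)^2+7\varphi(B^2)^3\big| .
\]

\section{Bounds for polynomials with real roots}

Let
\[
g(z)=z^n+a_1z^{n-1}+\dots+a_n
\]
have real roots $x_1,\dots,x_n$, not all equal. Let $m$ and $M$ be the smallest and the largest, so that $r=\spn(g)$ is the span. For the uniform distribution on the roots we have $G=g'/(ng)$.

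\begin{theorem}\label{root}
For $g$ as above there is a probability measure $\nu$ on $[-1,1]$ such that, for every $s\ge r$, the largest root of $g-\frac sng'$ equals
\[
\frac{s+m+M}2+\frac12\int\sqrt{s^2-2xsr+r^2}\,d\nu(x).
\]
\end{theorem}

\begin{proof}
Let $A=\diag(x_1,\dots,x_n)$ and let every entry of $H$ be $\frac1n$. The characteristic polynomial of $A+sH$ is $g-\frac sng'$. Its largest root is $s\lambda_1(H+s^{-1}A)$, and we apply Theorem \ref{main} with $d=\delta=1$ and $t=s^{-1}$.
\end{proof}

For $2j-1\le n$, Theorem \ref{quad} then bounds this root on both sides in terms of $n,s,m,M$ and $a_1,\dots,a_{2j-1}$.

\begin{theorem}\label{span}
For $g$ as above and $k\ge2$, let $b_k$ be the coefficient of $z^{-1}$ in the expansion of $(ng/g')^{k-1}$ at infinity. Then
\begin{equation}\label{sp}
\spn(g)\ge\Big(\frac{|b_k|}{(k-1)c_k}\Big)^{1/k}.
\end{equation}
For even $n$ and even $k$, equality holds when $g(z)=(z-m)^{n/2}(z-M)^{n/2}$.
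\end{theorem}

\begin{proof}
Lagrange inversion in \eqref{defk} shows that the uniform distribution on the roots has $\kappa_k=-b_k/(k-1)$. Both assertions now follow from Theorem \ref{free}.
\end{proof}

For $k\le n$ the number $b_k$ depends only on $n$ and $a_1,\dots,a_k$. For example, if $a_1=0$ and $n\ge5$, the cases $k=4$ and $k=5$ of \eqref{sp} are
\[
\spn(g)^4\ge\frac{32}{n^2}\big|(n-4)a_2^2-2na_4\big|,\qquad
\spn(g)^5\ge\frac{5}{c_5n^2}\big|(n-6)a_2a_3-na_5\big|,
\]
where $c_5=0.0411\ldots$.

\end{document}
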